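# On the number of seed harmonics in encoded quantum gate generation by iterative Lyapunov methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reference Input Generation Algorithm (RIGA) computes control pulses for a gate of dimension $\bar n$ encoded in a closed $n$-level system with $m$ inputs. For a controllable system and a large final time $T_f$, Pereira da Silva and Rouchon proved its convergence when the seed is a random trigonometric polynomial and the goal matrices follow a precomputed path. Their proof needs at least $n^2/m-1$ harmonics. It is shown here, again for controllable systems and large $T_f$, that $\lceil m/2\rceil$ harmonics suffice for every $n$. This holds for almost all coefficients, for all periods outside finitely many arithmetic progressions, and for all gates at once. With one input, any nonzero sinusoid of nonresonant frequency suffices. Explicit systems show that such a statement fails with fewer harmonics, and that some periods must be excluded. After a bounded number of steps, each step multiplies the error by at most $e^{-cT_f}$. Convergence is also proved for the eigenvalue saturation strategy used in practice, which was left open. For the partial trace Lyapunov function, this requires a saturation angle $\vartheta$ with $\sqrt{\bar n}\sin(\vartheta/2)<1$.

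## 1 Introduction

Iterative methods for quantum gate generation improve an initial pulse, called the seed. They may stall if the system linearized along the seed is not controllable. For monotonic schemes of Krotov type, convergence to critical points of a penalized cost is known [6], but such points need not generate the gate. RIGA [1, 2] is a related monotonic method for which convergence to an exact gate has been proved, under a hypothesis on the seed. This paper determines how many harmonics the seed really needs.

Consider the closed quantum system

$$
\dot X(t)=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X(t),\qquad X(0)=I, \tag{1}
$$

where $X\in \mathrm U(n)$, $n\ge2$, $S_k=-iH_k$, and the $H_k$ are Hermitian. The system is called *controllable* if $S_0,\dots,S_m$ generate the Lie algebra $\mathfrak u(n)$ and $\operatorname{trace}H_k\neq0$ for some $k\ge1$. Without the second condition, $\det X(T_f)$ would not depend on the input. In the examples of [1] it is ensured by a global phase input.

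**Problem 1.** Let $E,F\in\mathbb C^{n\times\bar n}$ have orthonormal columns. The pair $(E,F)$ is called a *gate*. Find $u:[0,T_f]\to\mathbb R^m$ such that $X(T_f)E=e^{i\phi}F$ for some $\phi\in\mathbb R$.

The main result of Pereira da Silva and Rouchon [1, Theorems 5 and 7] is that RIGA solves Problem 1 for large $T_f$, with probability one, if the seed has $M\ge M_0$ harmonics. It has two limitations.

First, $M_0$ comes from a rank condition developed in [3, 4] from Coron's return method [7]. It is an order of differentiation at which $m(M_0+1)$ matrices span $\mathfrak u(n)$, so $M_0\ge n^2/m-1$. The computations of [1] use far fewer harmonics. The later paper [5] also asks for $M$ large enough.

Second, the goal matrices must follow a precomputed path. The implemented algorithm instead optimizes the goal and saturates eigenvalues at each step. Its convergence is left open in [1, Section 4.2].

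The following improvements are obtained here for controllable systems.

* For periods outside finitely many arithmetic progressions, $M\ge\lceil m/2\rceil$ suffices for almost all coefficients. Deterministic seeds are also given (Theorem 1).
* For large $T_f$, both strategies converge uniformly in the gate, and the eventual contraction factor is exponentially small in $T_f$. For the partial trace function, the saturation angle must satisfy $\sqrt{\bar n}\sin(\vartheta/2)<1$ (Theorem 2).
* In a statement valid for all systems and gates, neither $\lceil m/2\rceil$ nor the exclusion of some periods can be avoided (Theorem 3).

That generic smooth inputs give a controllable linearization is classical [7, 8]. A related spanning property is obtained for long random fields in [9]. These results do not apply to a family with a fixed number of parameters.

The proof given here adapts an idea of Mitschi and Singer [10] from inverse differential Galois theory. They show that a polynomial line invariant under $y'=(A_0+xA_1)y$ is constant, by computing its degree for specially constructed $A_0,A_1$. Here the matrices are imposed by the system, and Rellich's theorem replaces their special choice. The convergence proof bounds the total displacement of the input, as is done in [1, 2] and, for gradient descent, in [11].

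Section 2 recalls the algorithm and Section 3 states the results. Examples are discussed in Section 4, and Section 5 concludes. The proofs are in the Appendices.

## 2 The Reference Input Generation Algorithm (RIGA)

Throughout, $\langle A,B\rangle=\Re\operatorname{trace}(A^\dagger B)$, $\|\cdot\|$ is the Frobenius norm, and $|\cdot|$ is the Euclidean norm. The algorithm of this section is that of [1], without the optional saturation of the inputs.

### 2.1 The Lyapunov functions

The *partial trace function* is

$$
\mathcal V(\widetilde X)=\|(\widetilde X-I)E\|^2=2\bar n-2\Re\operatorname{trace}(E^\dagger\widetilde XE).
$$

When $\bar n=n$ one may use instead the *Cayley function*

$$
\mathcal V(\widetilde X)=\|(\widetilde X-I)(\widetilde X+I)^{-1}\|^2=\sum_j\tan^2(\theta_j/2),
$$

where the $e^{i\theta_j}\ne-1$ are the eigenvalues of $\widetilde X$. In both cases the gradient $\Gamma(\widetilde X)\in\mathfrak u(n)$ is defined by

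$$
\tfrac{d}{d\varepsilon}\mathcal V(e^{\varepsilon Z}\widetilde X)\big|_{\varepsilon=0}=\langle\Gamma(\widetilde X),Z\rangle,\qquad Z\in\mathfrak u(n).
$$

### 2.2 The window and the seed

Fix a continuous window $\mathbb W:[0,1]\to[0,1]$ with maximum $1$, and set $w(t)=\mathbb W(t/T_f)$. This allows $\mathbb W\equiv1$ as well as the Hamming-like window of [1]. The first input is $u^0=wv$, where the seed $v$ is continuous and $T$-periodic. The usual choice is

$$
v_k(t)=\sum_{j=1}^M\big[a_{kj}\sin(j\omega t)+b_{kj}\cos(j\omega t)\big],\qquad \omega=2\pi/T, \tag{2}
$$

with $\mathbf a,\mathbf b\in\mathbb R^{m\times M}$.

### 2.3 The closed loop system

Fix a gain $K>0$. Let $X^\ell$ be the solution of (1) for the input $u^\ell$, and let $X_f^\ell=X^\ell(T_f)$. Step $\ell\ge1$ chooses a goal $G_\ell\in\mathrm U(n)$ and forms the reference trajectory

$$
\overline X(t)=X^{\ell-1}(t)(X_f^{\ell-1})^\dagger G_\ell .
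$$

Put $\widetilde X=\overline X^\dagger X^\ell$ and $\widetilde S_k=\overline X^\dagger S_k\overline X$. The new input is $u^\ell=u^{\ell-1}+\widetilde u$, where

$$
\dot{\widetilde X}=\sum_{k=1}^m\widetilde u_k\widetilde S_k\widetilde X,\qquad 
\widetilde u_k=-Kw\,y_k,\qquad y_k=\langle\Gamma(\widetilde X),\widetilde S_k\rangle. \tag{3}
$$

The error goes from $\widetilde X(0)=G_\ell^\dagger X_f^{\ell-1}$ to $\widetilde X(T_f)=G_\ell^\dagger X_f^{\ell}$, and

$$
\dot{\mathcal V}=-Kw|y|^2\le-|\widetilde u|^2/K. \tag{4}
$$

### 2.4 Avoiding critical and singular points

Let $\Phi=\mathbb R$ if the global phase is optimized, and $\Phi=\{0\}$ otherwise. An *optimal goal* of step $\ell$ is any minimizer $G^*$ of $\|G-X_f^{\ell-1}\|$ among the unitary $G$ such that $GE=e^{i\phi}F$ for some $\phi\in\Phi$.

**First strategy** [1, Section 4.2]. Fix $\vartheta\in(0,\pi)$. Write

$$
R=(X_f^{\ell-1})^\dagger G^*=\sum_j e^{i\theta_j}x_jx_j^\dagger,\qquad \theta_j\in(-\pi,\pi],
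$$

with orthonormal $x_j$. Obtain $R^{sat}$ by replacing each $\theta_j$ with the nearest point $\bar\theta_j$ of $[-\vartheta,\vartheta]$. Then set $G_\ell=X_f^{\ell-1}R^{sat}$.

**Second strategy** [1, Appendix F]. Fix $0<\alpha<\beta<2$ and an integer $p$. Precompute $G^{(0)}=X_f^0,G^{(1)},\dots,G^{(p)}$, where $G^{(p)}$ is an optimal goal of step 1 and

$$
\|(G^{(q)}-G^{(q-1)})E\|\le\alpha .
$$

Any $p\ge\pi\sqrt{\bar n}/\alpha$ is possible for every gate, by taking $G^{(q)}=X_f^0R^{q/p}$. Step $\ell$ uses $G_\ell=G^{(q_\ell)}$, where $q_\ell$ is the largest index with $\|(G^{(q_\ell)}-X_f^{\ell-1})E\|\le\beta$. In this strategy, $\Phi$ is reduced to the phase of $G^{(p)}$ once that matrix is chosen.

The gate error after step $\ell$ is

$$
d_\ell=\min_{\phi\in\Phi}\|X_f^\ell E-e^{i\phi}F\|.
$$

Three configurations are considered.

* **(A)** Partial trace function and first strategy, with $\sqrt{\bar n}\sin(\vartheta/2)<1$.
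* **(B)** Cayley function ($\bar n=n$) and first strategy, with any $\vartheta\in(0,\pi)$.
* **(C)** Partial trace function and second strategy.

Theorem 7 of [1] concerns (C). The implemented angle $\vartheta=\pi/4$ is allowed in (A) for $\bar n\le6$, and in (B) for every $n$.

## 3 Mathematical results

**Definition 1.** A continuous $T$-periodic input $v$, with propagator $X$, is *regular* if the matrices $X(t)^{-1}H_kX(t)$, for $0\le t\le T$ and $1\le k\le m$, span $\mathbb C^{n\times n}$. A set of periods is *thin* if it is a finite, possibly empty, union of progressions $\{\tau,2\tau,3\tau,\dots\}$ with $\tau>0$.

A thin set is discrete and contains no sufficiently small period.

**Theorem 1.** *Assume that (1) is controllable.*

*(a) There is a thin set $\mathcal T$, depending only on $H_0,\dots,H_m$, with the following property. If $T\notin\mathcal T$ and $2M\ge m$, the seed (2) is regular for all $(\mathbf a,\mathbf b)$ outside a proper algebraic subset, hence for almost all $(\mathbf a,\mathbf b)$.*

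*(b) If $\mathbf a=0$ and $\mathbf b$ has rank $m$, the seed (2) is regular for all $T$ outside a thin set, which may depend on $\mathbf b$. An example is $v_k=b_k\cos(k\omega t)$ with all $b_k\neq0$.*

*(c) Let $\zeta\in\mathbb R^m$ and $H_\zeta=\sum_k\zeta_kH_k$. Assume that $iH_0$ and $iH_\zeta$ generate a Lie algebra containing $\mathfrak{su}(n)$, which is automatic if $m=1$ and $\zeta\ne0$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\sum_\Pi\Pi H_0\Pi$, where $\Pi$ runs over the spectral projectors of $H_\zeta$. Suppose that*

$$
j\omega\neq(\mu_a-\mu_b)-(\mu_{a'}-\mu_{b'})\quad\text{for all integers } j\ge1\text{ and all }a,b,a',b'. \tag{5}
$$

*Then every nonzero seed (2) with values in $\mathbb R\zeta$ is regular.*

Together with Theorem 1, the next statement is the main result.

**Theorem 2.** *Let $v$ be a regular seed, for instance one given by Theorem 1. Fix $\bar n$, a gain $K>0$, a window, and one of the configurations (A), (B), (C). There are $T^*,c,C>0$ and an integer $\ell_0$ such that the following holds for every $T_f\ge T^*$ and every gate.*

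*(a) One has $d_\ell\le e^{-cT_f}d_{\ell-1}$ for all $\ell>\ell_0$.*

*(b) In (A) and (B), one also has $d_\ell\le\cos^2(\vartheta/4)\,d_{\ell-1}$ for all $\ell\ge1$.*

*(c) The inputs $u^\ell$ converge uniformly to an exact solution of Problem 1, and $|u^\ell(t)-u^0(t)|\le CK$ for all $\ell$ and $t$.*

*The constants $C$ and $\ell_0$ do not depend on $v$ or $K$.*

The seeds of [1, Theorem 5] are regular by [1, Lemma 6], so Theorem 2 applies to them as well. Theorem 1 provides regular seeds of arbitrarily small amplitude. By Theorem 2(c), any positive amplitude bound can therefore be respected by choosing a small seed and a small gain, at the cost of a larger $T^*$.

**Definition 2.** A seed is *blocked* if it is not regular and the following holds in configurations (A) and (C) with $\mathbb W\equiv1$. For every $K$ and $T_f$, there is a gate with $\bar n=1$ for which $d_0>0$ and $u^\ell=u^0$ for all $\ell$.

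**Theorem 3.** *(a) For every $m$ there is a controllable system with $m$ inputs and $n=2m+2$ for which every seed (2) with $2M<m$ is blocked, whatever its period.*

*(b) For every $M\ge1$ and $T>0$ there is a controllable system with one input and $n=4M+4$ for which every seed (2) with these values of $M$ and $T$ is blocked.*

Part (b) shows that no number of harmonics independent of $n$ can work for all periods.

## 4 Examples

### 4.1 The three case studies of [1]

| System | $n$ | $\bar n$ | $m$ | $M$ used in [1] | Lower bound on the $M_0$ of [1] | $\lceil m/2\rceil$ |
|---|---|---|---|---|---|---|
| Two transmons | 49 | 4 | 4 | 3 | 600 | 2 |
| Cavity and transmon | 80 | 2 | 5 | 3 | 1279 | 3 |
| Ten qubits | 1024 | 1024 | 21 | 14 | 49932 | 11 |

All three computations satisfy $2M\ge m$, and none satisfies $M\ge M_0$. With $\vartheta=\pi/4$, the first two belong to configuration (A) and the third to (B). The comparison concerns only $M$ and $\vartheta$. Controllability, nonresonance and the condition $T_f\ge T^*$ are not checked here for these models.

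### 4.2 Two systems on which RIGA stalls

Given Hermitian matrices $h_0,\dots,h_m$ on $\mathbb C^N$ and a unit vector $\xi\in\mathbb C^N$, define on $\mathbb C^2\otimes\mathbb C^N$

$$
H_k=I_2\otimes h_k+\sigma_k\otimes\xi\xi^\dagger,\qquad 
\sigma_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad 
\sigma_1=\begin{pmatrix}1&0\\0&\sqrt2\end{pmatrix},\quad \sigma_k=0\ \ (k\ge2). \tag{6}
$$

For Theorem 3(a), take an orthonormal basis $\xi,\varphi_1,\dots,\varphi_m$ and

$$
h_0=0,\qquad h_k=\xi\varphi_k^\dagger+\varphi_k\xi^\dagger\quad(1\le k\le m). \tag{7}
$$

A seed with too few harmonics leaves a dark state in this star-shaped system.

For Theorem 3(b), take an orthonormal basis $\xi,\varphi_{-M},\dots,\varphi_M$ and

$$
h_0=-\sum_{0<|j|\le M}\big(j\omega\,\varphi_j\varphi_j^\dagger+\xi\varphi_j^\dagger+\varphi_j\xi^\dagger\big),\qquad h_1=\xi\varphi_0^\dagger+\varphi_0\xi^\dagger. \tag{8}
$$

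Here each harmonic of the seed sits at a transmission zero, so the level $\xi$ can stay empty.

## 5 Conclusions

For controllable systems, nonresonant periods and large final times, the number of harmonics that RIGA needs is governed by the number of inputs. In the worst case over systems and gates it is exactly $\lceil m/2\rceil$.

Two questions remain. The proof gives $T^*$ in terms of the one-period Gramian (9), but no lower bound on that Gramian is obtained, so $T^*$ may be much larger than the times used in practice. Also, for $7\le\bar n<n$ the first strategy is covered only with an angle smaller than $\pi/4$. With $\pi/4$, the saturated error may lie above the first nontrivial critical level of the partial trace function.

## Appendix A. Regular seeds (Theorem 1)

### A.1 Auxiliary results

Write

$$
v_k(t)=\sum_{0<|j|\le M}\hat v_{kj}e^{ij\omega t},\qquad \hat v_{k,\pm j}=(b_{kj}\mp ia_{kj})/2\quad(j\ge1).
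$$

In this appendix the $\hat v_{kj}$ may be arbitrary complex numbers. The propagator $X(t)$ is then an entire function of $t$ with invertible values, and Definition 1 still makes sense. The Hamiltonian at time $t$ is $H(e^{i\omega t})$, where

$$
H(z)=\sum_{|j|\le M}B_jz^j,\qquad B_0=H_0,\qquad B_j=\sum_k\hat v_{kj}H_k\quad(j\ne0).
$$

Say that $H$ is *generating* if the complex Lie algebra generated by the $B_j$ contains $\mathfrak{sl}(n,\mathbb C)$.

Let $\mathcal S$ be the span in Definition 1, and let $\mathcal S(t)=X(t)\mathcal SX(t)^{-1}$. On matrix Laurent polynomials, define

$$
\mathcal DC=\omega zC'+[H,C].
$$

**Lemma 1.** *(a) For every real $t$,*

$$
\mathcal S(t)=\operatorname{span}\{(\mathcal D^jH_k)(e^{i\omega t}):\ j\ge0,\ 1\le k\le m\}.
$$

*(b) If (1) is controllable, $H$ is generating, and $\mathcal S(t)$ is constant near $t=0$, then $v$ is regular.*

**Proof.** (a) By induction,

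$$
\frac{d^j}{dt^j}\,X^{-1}H_kX=i^jX^{-1}(\mathcal D^jH_k)(e^{i\omega t})X.
$$

A linear form annihilates the values of an entire function on an interval if and only if it annihilates all its derivatives at any one point. The two spans therefore coincide.

(b) Let $C\in\mathcal S$. For $t$ near $0$ one has $X(t)CX(t)^{-1}\in\mathcal S$, and these matrices fill $\mathcal S$ as $C$ varies. Differentiation gives $[H(e^{i\omega t}),\mathcal S]\subset\mathcal S$. The functions $e^{ij\omega t}$ are linearly independent, so $[B_j,\mathcal S]\subset\mathcal S$ for all $j$.

Hence $\mathcal S$ is invariant under commutators with $\mathfrak{sl}(n,\mathbb C)$. It is thus one of $0$, $\mathbb CI$, $\mathfrak{sl}(n,\mathbb C)$ and $\mathbb C^{n\times n}$. It contains $H_1,\dots,H_m$. By controllability, these are not all scalar and not all traceless, so $\mathcal S=\mathbb C^{n\times n}$. $\square$

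**Definition 3.** A square matrix Laurent polynomial $A(z)$ is *tame* if, for each $z_0\in\{0,\infty\}$, there is a matrix function $g$, holomorphic and invertible on a neighborhood of $z_0$ (including $z_0$), such that

$$
g^{-1}Ag=\operatorname{diag}(\lambda_a(z)).
$$

The constant terms of the Laurent series of the $\lambda_a$ are the *exponents* of $A$ at $z_0$.

If $A$ is tame with exponents $\mu_a$, then $\operatorname{ad}A=[A,\cdot\,]$ is tame with exponents $\mu_a-\mu_b$. The derivation induced by $A$ on an exterior power is also tame. In both cases, the map induced by $g$ gives the diagonalization.

Tameness will come from the following classical result [12, Chapter II, §6].

**Rellich's theorem.** *Let $A(\varepsilon)$ be a matrix function that is holomorphic near $0$ and Hermitian for real $\varepsilon$. There is a holomorphic invertible $g(\varepsilon)$ near $0$, unitary for real $\varepsilon$, such that $g^{-1}Ag$ is diagonal.*

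Applying it to $\varepsilon^MH(\varepsilon)$ and to $\varepsilon^MH(1/\varepsilon)$ shows that $H$ is tame whenever all the $B_j$ are Hermitian.

**Lemma 2.** *Let $A$ be tame. Let $Q\neq0$ be a vector Laurent polynomial with lowest degree $\delta_-$ and highest degree $\delta_+$. Suppose that*

$$
\omega zQ'+AQ=fQ
$$

*for a scalar Laurent polynomial $f$ with constant term $f_0$. Then $f_0-\omega\delta_-$ is an exponent of $A$ at $0$, and $f_0-\omega\delta_+$ is an exponent of $A$ at $\infty$.*

**Proof.** Near $\infty$, put $Y=g^{-1}Q$. Then

$$
\omega zY'+\omega zg^{-1}g'Y+\operatorname{diag}(\lambda_a)Y=fY .
$$

Since $g(\infty)$ is invertible, $Y=z^{\delta_+}(Y^\infty+O(1/z))$ with $Y^\infty\ne0$. Choose $a$ with $Y^\infty_a\neq0$, and divide the $a$-th equation by $Y_a$.

As $z\to\infty$, the first term tends to $\omega\delta_+$. The second tends to $0$, because $g'=O(z^{-2})$. Thus $f-\lambda_a\to\omega\delta_+$, and the constant term of $\lambda_a$ is $f_0-\omega\delta_+$. The argument at $0$ is the same, using $zg'=O(z)$. $\square$

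**Proposition 1.** *Let (1) be controllable. Fix coefficients $\hat v_{kj}$ for which $H$ is tame and generating. Then $v$ is regular for all $T$ outside a thin set that depends only on $H(z)$.*

**Proof.** For $1\le r\le n^2$, let $A_r(z)$ be the derivation induced by $\operatorname{ad}H(z)$ on $\Lambda^r\mathbb C^{n\times n}$. It is tame and independent of $\omega$. Let $\Delta$ be the finite set of positive real numbers of the form

$$
(\text{an exponent of }A_r\text{ at }0)-(\text{an exponent of }A_r\text{ at }\infty),\qquad 1\le r\le n^2.
$$

Assume that $T$ is outside the thin set $\{2\pi j/\delta:\ j\ge1,\ \delta\in\Delta\}$. Then no positive integer multiple of $\omega$ belongs to $\Delta$.

Let $r=\dim\mathcal S$. By Lemma 1(a), one can choose $C_1,\dots,C_r$ among the $\mathcal D^jH_k$ so that their values at $e^{i\omega t}$ form a basis of $\mathcal S(t)$ for $t$ near $0$. Multiply $C_1\wedge\dots\wedge C_r$ by a power of $z$ to make it polynomial, and divide by the greatest common divisor of its entries. The result is a polynomial vector $Q(z)$ with no zero in $\mathbb C$. For $t$ near $0$, the vector $Q(e^{i\omega t})$ spans the line $\Lambda^r\mathcal S(t)$.

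This line is also spanned by

$$
Y(t)=\bigwedge_{a=1}^rX(t)C_a(1)X(t)^{-1},
$$

which solves $\dot Y=-iA_r(e^{i\omega t})Y$. Write $Q(e^{i\omega t})=\chi(t)Y(t)$ with a smooth nonvanishing scalar $\chi$, and differentiate. It follows that $\omega zQ'+A_rQ$ is proportional to $Q$ on an arc of the unit circle.

By Bézout's identity there is a polynomial row vector $Q^\sharp$ with $Q^\sharp Q=1$. The proportionality factor is therefore the Laurent polynomial $f=Q^\sharp(\omega zQ'+A_rQ)$. The identity

$$
\omega zQ'+A_rQ=fQ
$$

holds on the arc, hence for all $z\neq0$.

Apply Lemma 2 with $\delta_-=0$ and $\delta_+=\deg Q$. If $\deg Q\ge1$, it gives $\omega\deg Q\in\Delta$, which was excluded. So $Q$ is constant. An $r$-dimensional subspace is determined by its $r$-th exterior power, so $\mathcal S(t)$ is constant near $0$. Lemma 1(b) concludes the proof. $\square$

### A.2 Proof of Theorem 1

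(a) Put $H_{m+1}=0$, and consider the complex seed for which

$$
H(z)=H_0+\sum_{j=1}^{\lceil m/2\rceil}\big(z^jH_{2j-1}+z^{-j}H_{2j}\big).
$$

This $H$ has Hermitian coefficients, so it is tame. It is generating by controllability. Let $\mathcal T$ be the thin set that Proposition 1 assigns to it.

Fix $T\notin\mathcal T$ and $M\ge\lceil m/2\rceil$. At this complex seed, Lemma 1(a) shows that some $n^2$ of the matrices $(\mathcal D^jH_k)(1)$ are linearly independent. Their determinant, as a function of the $\hat v_{kj}$, is therefore a nonzero polynomial.

The change of variables between $\hat v$ and $(\mathbf a,\mathbf b)$ is complex linear and invertible. The determinant is thus a nonzero polynomial in $(\mathbf a,\mathbf b)$, and it cannot vanish at all real points. By Lemma 1(a), every real seed outside its zero set is regular.

(b) The matrices $B_{\pm j}=\frac12\sum_kb_{kj}H_k$ are Hermitian. Since $\mathbf b$ has rank $m$, their span contains $H_1,\dots,H_m$. So $H$ is tame and generating, and Proposition 1 applies.

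(c) Here $H(z)=H_0+\mathsf v(z)H_\zeta$, where $\mathsf v$ is a nonzero scalar Laurent polynomial without constant term. In particular, $H$ is generating. Since $\mathsf v$ is real on the unit circle, it has poles at both $0$ and $\infty$.

Rellich's theorem gives

$$
g(\varepsilon)^{-1}(H_\zeta+\varepsilon H_0)g(\varepsilon)=\operatorname{diag}\big(\beta_a+\varepsilon\mu_a+O(\varepsilon^2)\big),
$$

where the $\beta_a$ are the eigenvalues of $H_\zeta$. To see that the first order coefficients are the $\mu_a$ of the statement, differentiate at $\varepsilon=0$ and keep the diagonal blocks belonging to the eigenspaces of $H_\zeta$.

Substitute $\varepsilon=1/\mathsf v(z)$. This shows that $H$ is tame, with eigenvalues $\beta_a\mathsf v(z)+\mu_a+O(1/\mathsf v(z))$. Its exponents are the $\mu_a$, at both $0$ and $\infty$.

Let $P(t)$ be the orthogonal projector of $\mathbb C^{n\times n}$ onto $\mathcal S(t)$. Since the seed is real, $X(t)$ is unitary and

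$$
P(t)=\operatorname{Ad}_{X(t)}P(0)\operatorname{Ad}_{X(t)}^{-1},
$$

where $\operatorname{Ad}_XC=XCX^{-1}$. Thus $P$ extends to an entire function of $t$.

Choose $C_1,\dots,C_r$ as in the proof of Proposition 1, and let $\mathbf C$ be the $n^2\times r$ matrix with columns $C_a(e^{i\omega t})$. For real $t$ near $0$,

$$
P=\mathbf C(\mathbf C^\dagger\mathbf C)^{-1}\mathbf C^\dagger .
$$

As $\bar z=1/z$ on the unit circle, this gives $P(t)=\mathsf P(e^{i\omega t})$ with $\mathsf P$ rational. By analytic continuation, $\mathsf P$ has no pole in $\mathbb C\setminus\{0\}$. It is therefore a nonzero Laurent polynomial, and differentiation gives

$$
\omega z\mathsf P'+[\operatorname{ad}H,\mathsf P]=0.
$$

The operator $\operatorname{ad}(\operatorname{ad}H)$ is tame. Its exponents are the numbers on the right side of (5), which form a set symmetric about $0$. Lemma 2 with $f=0$, together with (5), forces $\delta_-=\delta_+=0$. Hence $P$ is constant, and Lemma 1(b) applies. $\square$

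## Appendix B. Convergence of RIGA (Theorem 2)

The total $L^2$ change of the input will be bounded independently of $T_f$. Only a bounded number of periods of the seed can then be altered much, and each remaining period near the top of the window contracts the error.

### B.1 The Lyapunov functions and the goal matrices

Let $\bar V$ be $4\bar n\sin^2(\vartheta/2)$ in (A), $n\tan^2(\vartheta/2)$ in (B), and $\beta^2$ in (C). In (A) and (C) one has $\bar V<4$. The set $\Omega=\{\mathcal V\le\bar V\}$ is compact.

**Lemma 3.** *There is $L\ge1$, independent of the gate, such that $\Gamma$ is $L$-Lipschitz on $\Omega$ and, on $\Omega$, each of*

$$
\sqrt{\mathcal V(\widetilde X)},\qquad\|\Gamma(\widetilde X)\|,\qquad\|(\widetilde X-I)E\|
$$

*is at most $L$ times each of the others.*

**Proof.** For the partial trace function,

$$
\Gamma=\widetilde XEE^\dagger-EE^\dagger\widetilde X^\dagger=(\widetilde X-I)EE^\dagger-EE^\dagger(\widetilde X-I)^\dagger .
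$$

Hence $\Gamma$ is $2$-Lipschitz and $\|\Gamma\|\le2\sqrt{\mathcal V}$.

Let $A=E^\dagger\widetilde XE$, and let $a_j\in[-1,1]$ be the eigenvalues of $(A+A^\dagger)/2$. Then $\mathcal V=2\sum_j(1-a_j)$, so $1+a_j\ge2-\mathcal V/2$. Also $\Re\operatorname{trace}A^2\le\sum_ja_j^2$. Therefore

$$
\|\Gamma\|^2=2\bar n-2\Re\operatorname{trace}A^2\ge2\sum_j(1-a_j)(1+a_j)\ge\frac{4-\bar V}{2}\,\mathcal V .
$$

For the Cayley function, $\Gamma$ is smooth near the compact set $\Omega$, hence Lipschitz on it. Its eigenvalues are $i\tan(\theta_j/2)\big(1+\tan^2(\theta_j/2)\big)$, while $\|(\widetilde X-I)E\|^2=4\sum_j\sin^2(\theta_j/2)$. The comparisons follow from $\tan^2(\theta_j/2)\le\bar V$. $\square$

**Lemma 4.** *In step $\ell$ of the first strategy:*

*(a) $\|(R-I)E\|=d_{\ell-1}$ and $\|R-I\|\le\sqrt2\,d_{\ell-1}$;*

*(b) $\|(R^{sat}-I)E\|\le d_{\ell-1}$ and $\|(R-R^{sat})E\|\le\cos(\vartheta/2)\,d_{\ell-1}$;*

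*(c) $\widetilde X(0)\in\Omega$.*

**Proof.** (a) Write $R$ in blocks, in an orthonormal basis that begins with the columns of $E$. Then

$$
\|R-I\|^2=2(\bar n-\Re\operatorname{trace}R_{11})+2(n-\bar n-\Re\operatorname{trace}R_{22}),
$$

and the first term is $\|(R-I)E\|^2$.

The competitors of $R$ in the minimization are the matrices $R\operatorname{diag}(e^{i\phi}I,U)$, with $\phi\in\Phi$ and $U$ unitary. So the two terms are minimized separately. The first equals $d_{\ell-1}^2$, as also noted in [1, Theorem 3]. In the second, $\Re\operatorname{trace}R_{22}$ is the sum of the singular values of $R_{22}$.

Unitarity gives

$$
I-R_{11}^\dagger R_{11}=R_{21}^\dagger R_{21},\qquad I-R_{22}R_{22}^\dagger=R_{21}R_{21}^\dagger .
$$

Thus $R_{11}$ and $R_{22}$ have the same singular values different from $1$, with multiplicity. If $\Sigma$ is the sum of the singular values of $R_{11}$, the second term equals $2(\bar n-\Sigma)$. It does not exceed the first, because $\Re\operatorname{trace}R_{11}\le\Sigma$.

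(b) For any scalars $\tau_j$,

$$
\Big\|\sum_j\tau_jx_jx_j^\dagger E\Big\|^2=\sum_j|\tau_j|^2|E^\dagger x_j|^2,\qquad \sum_j|E^\dagger x_j|^2=\bar n .
$$

So it suffices to compare eigenvalues. Clearly $|e^{i\bar\theta_j}-1|\le|e^{i\theta_j}-1|$. For $\vartheta\le\theta\le\pi$,

$$
\sin\tfrac{\theta-\vartheta}2=\sin\tfrac\theta2\cos\tfrac\vartheta2-\cos\tfrac\theta2\sin\tfrac\vartheta2\le\cos\tfrac\vartheta2\,\sin\tfrac\theta2 .
$$

This gives $|e^{i\theta_j}-e^{i\bar\theta_j}|\le\cos(\vartheta/2)|e^{i\theta_j}-1|$ for every $j$.

(c) One has $\widetilde X(0)=(R^{sat})^\dagger$ and $|\bar\theta_j|\le\vartheta$. For the Cayley function the claim is immediate. For the partial trace function it follows from the identities used in (b). $\square$

In (C), the selection rule ensures $\widetilde X(0)\in\Omega$. In all cases, (4) keeps the solution of (3) in $\Omega$, so it exists on $[0,T_f]$. In (C), the current goal also remains eligible at the next step. Every step is therefore well defined.

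### B.2 Contraction over one period and over one step

Let $X_v$ be the propagator of the seed. By regularity, the matrices $X_v^\dagger S_kX_v$ span $\mathfrak u(n)$ over $\mathbb R$. Hence there is $\gamma>0$ such that

$$
\sum_{k=1}^m\int_0^T\langle Z,X_v^\dagger S_kX_v\rangle^2dt\ge4\gamma^2\|Z\|^2,\qquad Z\in\mathfrak u(n). \tag{9}
$$

Set

$$
s^2=\sum_{k=1}^m\|S_k\|^2,\qquad\rho=\frac{\gamma}{2s^2T},\qquad\eta=\frac{K\gamma^2}{2L^2(1+LKs^2T)^2}.
$$

A *block* is an interval $J=[t_0,t_0+T]\subset[0,T_f]$ in which $t_0$ is an integer multiple of $T$.

**Lemma 5.** *Let $J$ be a block on which $w\ge1/2$ and $\|u^{\ell-1}-v\|_{L^2(J)}\le\rho$. Then, in step $\ell$,*

$$
\mathcal V(\widetilde X(t_0+T))\le e^{-\eta}\,\mathcal V(\widetilde X(t_0)).
$$

**Proof.** Let $U(t)=\overline X(t)\overline X(t_0)^\dagger$. Variation of constants and unitarity give

$$
\|U(t)-X_v(t-t_0)\|\le s\sqrt T\rho\qquad(t\in J).
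$$

Replacing $X_v$ by $U(t_0+\cdot)$ in (9) therefore changes the square root of the left side by at most $2s^2T\rho\|Z\|=\gamma\|Z\|$. Conjugation by $\overline X(t_0)$ preserves norms, so

$$
\Big(\sum_k\int_J\langle Z,\widetilde S_k\rangle^2dt\Big)^{1/2}\ge\gamma\|Z\|,\qquad Z\in\mathfrak u(n).
$$

Take $Z=\Gamma(\widetilde X(t_0))$. By (3), one has $\|\widetilde X(t)-\widetilde X(t_0)\|\le Ks\sqrt T\|y\|_{L^2(J)}$ on $J$. The Lipschitz bound on $\Gamma$ and the triangle inequality then give

$$
\gamma\|\Gamma(\widetilde X(t_0))\|\le(1+LKs^2T)\,\|y\|_{L^2(J)} .
$$

By (4) and Lemma 3, the decrease of $\mathcal V$ over $J$ is at least

$$
\tfrac K2\|y\|_{L^2(J)}^2\ge\eta\,\mathcal V(\widetilde X(t_0)).
$$

Finally, $1-\eta\le e^{-\eta}$. $\square$

By continuity of the window, there is a subinterval of $[0,1]$, of length $3\nu>0$, on which

$$
\mathbb W\ge\tfrac12,\qquad(1-\mathbb W)\|v\|_{L^2(0,T)}\le\rho/2 .
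$$

Put $c=\eta\nu/(4T)$. Denote the distances to the goal before and after step $\ell$ by

$$
e_\ell=\|(X_f^{\ell-1}-G_\ell)E\|,\qquad e_\ell'=\|(X_f^{\ell}-G_\ell)E\|.
$$

They are the values of $\|(\widetilde X-I)E\|$ at $t=0$ and at $t=T_f$.

**Proposition 2.** *Let $D>0$ and*

$$
T_f\ge\max\Big\{\frac{2T}{\nu},\ \frac{4KL^2D^2T}{\nu\rho^2},\ \frac{2\log L}{c}\Big\}. \tag{10}
$$

*If $e_1+\dots+e_{\ell-1}\le D$, then $e_\ell'\le e^{-cT_f}e_\ell$.*

**Proof.** Integrating (4) in step $j$ and using Lemma 3 gives $\|u^j-u^{j-1}\|_{L^2}\le\sqrt K\,Le_j$. Hence

$$
\|u^{\ell-1}-u^0\|_{L^2}^2\le KL^2D^2 .
$$

The number of blocks with $\|u^{\ell-1}-u^0\|_{L^2(J)}>\rho/2$ is thus at most $4KL^2D^2/\rho^2$. By (10), this is at most $\nu T_f/T$.

By the choice of $\nu$, at least $3\nu T_f/T-2\ge2\nu T_f/T$ blocks satisfy both $w\ge1/2$ and $\|u^0-v\|_{L^2(J)}\le\rho/2$. So Lemma 5 applies to at least $\nu T_f/T$ blocks. Elsewhere $\mathcal V$ does not increase, and therefore

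$$
\mathcal V(\widetilde X(T_f))\le e^{-4cT_f}\mathcal V(\widetilde X(0)).
$$

Lemma 3 and (10) give $e'_\ell\le L^2e^{-2cT_f}e_\ell\le e^{-cT_f}e_\ell$. $\square$

### B.3 Proof of Theorem 2

**Configurations (A) and (B).** Let $\kappa=\cos^2(\vartheta/4)$ and $D=2\sqrt{\bar n}/(1-\kappa)$. Choose $T^*$ satisfying (10) and

$$
e^{-cT^*}\le\sin^2(\vartheta/4)=\kappa-\cos(\vartheta/2).
$$

Part (b) is proved by induction. Suppose that $d_j\le\kappa d_{j-1}$ for $1\le j<\ell$. Since $d_0\le2\sqrt{\bar n}$, Lemma 4(b) gives

$$
e_j\le d_{j-1}\le2\sqrt{\bar n}\,\kappa^{j-1}\qquad(j\le\ell).
$$

The sum of these terms is at most $D$, so Proposition 2 applies. Using Lemma 4(b) again,

$$
d_\ell\le\|(X_f^\ell-G^*)E\|\le e_\ell'+\|(R^{sat}-R)E\|\le\big(e^{-cT_f}+\cos(\vartheta/2)\big)d_{\ell-1}\le\kappa d_{\ell-1}.
$$

This proves (b), and also $\sum_\ell e_\ell\le D$.

Choose $\ell_0$ with $\sqrt{2\bar n}\,\kappa^{\ell_0}\le\sin(\vartheta/2)$. For $\ell>\ell_0$, Lemma 4(a) gives $\|R-I\|\le2\sin(\vartheta/2)$. No eigenvalue is then modified, so $G_\ell=G^*$ and

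$$
d_\ell\le e_\ell'\le e^{-cT_f}d_{\ell-1}.
$$

This proves (a).

**Configuration (C).** Let $D=(p+1)\beta$. Choose $T^*$ satisfying (10) and $e^{-cT^*}\le\min\{1/2,\,1-\alpha/\beta\}$. The claim is that, for all $\ell\ge1$,

$$
q_\ell\ge\min\{\ell,p\},\qquad e_\ell\le\beta\,2^{-\max\{\ell-p,\,0\}} .
$$

For $\ell=1$ it follows from $\alpha<\beta$. If it holds up to $\ell$, Proposition 2 gives $e_\ell'\le e^{-cT_f}e_\ell\le\beta-\alpha$. There are two cases.

* If $q_\ell<p$, then $\ell<p$. The goal of index $q_\ell+1$ is eligible by the triangle inequality, so $q_{\ell+1}>q_\ell$ and $e_{\ell+1}\le\beta$.
* If $q_\ell=p$, then $q_{\ell+1}=p$ and $e_{\ell+1}=e_\ell'\le e_\ell/2$.

This proves the claim, and again $\sum_\ell e_\ell\le D$. For $\ell\ge p$ one has $e_\ell=d_{\ell-1}$ and $e'_\ell=d_\ell$. So (a) holds with $\ell_0=p$.

**Convergence of the inputs.** In all configurations, (3), (4) and Lemma 3 give

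$$
|u^\ell(t)-u^{\ell-1}(t)|\le KsL^2e_\ell .
$$

Since $\sum_\ell e_\ell\le D$, the inputs converge uniformly, and the bound in (c) holds with $C=sL^2D$. The final propagator depends continuously on the input and $d_\ell\to0$, so the limit solves Problem 1. No constant above depends on the gate, and $C$ and $\ell_0$ involve neither $v$ nor $K$. $\square$

## Appendix C. Proof of Theorem 3

Let $\epsilon_1,\epsilon_2$ be the canonical basis of $\mathbb C^2$.

**Lemma 6.** *Suppose that $h_1=\xi\varphi^\dagger+\varphi\xi^\dagger$ with $\xi,\varphi$ orthonormal, and that $\xi$ is cyclic for the unital algebra generated by $h_0,\dots,h_m$. Then the system (6) is controllable.*

**Proof.** The nonzero eigenvalues of $H_1$ are $(1\pm\sqrt5)/2$ and $(\sqrt2\pm\sqrt6)/2$. They are simple and linearly independent over $\mathbb Q$. In particular, $\operatorname{trace}H_1\ne0$.

Let $\mathcal A$ be the unital associative algebra generated by the $H_k$, and let $\Pi=\xi\xi^\dagger+\varphi\varphi^\dagger$. The algebra $\mathcal A$ is closed under adjoints. It contains the matrices $\epsilon_a\epsilon_a^\dagger\otimes\Pi$, which are sums of spectral projectors of $H_1$. It therefore contains

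$$
(\epsilon_1\epsilon_1^\dagger\otimes\Pi)\,H_0\,(\epsilon_2\epsilon_2^\dagger\otimes\Pi)=\epsilon_1\epsilon_2^\dagger\otimes\xi\xi^\dagger .
$$

It follows that $\mathcal A$ contains $\mathbb C^{2\times2}\otimes\xi\xi^\dagger$, and then every $I_2\otimes h_k$. By cyclicity, $\mathcal A=\mathbb C^{n\times n}$. So the $S_k$ have no common nontrivial invariant subspace.

Let $\mathfrak g$ be the Lie algebra generated by the $S_k$. Let $\mathfrak n\supset\mathfrak g$ be the Lie algebra of the closed group $\{U\in\mathrm U(n):U\mathfrak gU^\dagger=\mathfrak g\}$. This group contains the closure of $\{e^{tS_1}\}$. By Kronecker's theorem, $\mathfrak n$ contains $ixx^\dagger$ for a unit eigenvector $x$ of $H_1$.

Choose a maximal subspace $\mathcal E\neq0$ with $\mathfrak u(\mathcal E)\subset\mathfrak n$, and suppose that $\mathcal E\ne\mathbb C^n$. Then, for some $k$ and some unit $x\in\mathcal E$, the component $y$ of $S_kx$ orthogonal to $\mathcal E$ is nonzero. Modulo $\mathfrak u(\mathcal E)$,

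$$
[S_k,ixx^\dagger]=i(yx^\dagger+xy^\dagger).
$$

Conjugating by $\mathrm U(\mathcal E)$ shows that $i(yx'^\dagger+x'y^\dagger)\in\mathfrak n$ for all $x'\in\mathcal E$. The bracket of the two elements with $x'=x$ and $x'=ix$ is a nonzero multiple of $i(yy^\dagger-|y|^2xx^\dagger)$. Hence $\mathfrak u(\mathcal E\oplus\mathbb Cy)\subset\mathfrak n$, which contradicts maximality.

Thus $\mathfrak n=\mathfrak u(n)$, and $\mathfrak g$ is an ideal of $\mathfrak u(n)$. It contains $S_1$, which is neither scalar nor traceless. So $\mathfrak g=\mathfrak u(n)$. $\square$

**Proof of Theorem 3.** In (7), $\xi$ is cyclic because $h_k\xi=\varphi_k$. In (8), one has $h_1\xi=\varphi_0$ and $h_0\xi=-\sum_{j\ne0}\varphi_j$. Modulo $\xi$, the matrix $h_0$ multiplies the $\varphi_j$ by the distinct numbers $-j\omega$. A Vandermonde determinant shows that $\xi$ is cyclic in this case too. By Lemma 6, both systems are controllable.

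In both cases, the equation

$$
i\dot\psi=\Big(h_0+\sum_kv_kh_k\Big)\psi
$$

has a nonzero solution orthogonal to $\xi$ at all times.

* For (7), the values of $v$ lie in a subspace of dimension at most $2M<m$. Take $\zeta\neq0$ orthogonal to it, and put $\psi=\sum_k\zeta_k\varphi_k$. Both sides of the equation vanish.
* For (8), write $v=\sum_{j\ne0}\hat v_je^{ij\omega t}$ and put $\psi=\varphi_0+\sum_{j\neq0}\hat v_je^{ij\omega t}\varphi_j$. Then $h_0\psi=i\dot\psi-v\xi$ and $h_1\psi=\xi$.

Normalize $\psi$. Since $\psi\perp\xi$, for all $x,x'\in\mathbb C^2$ and all $k\ge1$ one has

$$
X^0(t)\big(x\otimes\psi(0)\big)=x\otimes\psi(t),\qquad
\big(x'\otimes\psi(t)\big)^\dagger H_k\big(x\otimes\psi(t)\big)=0. \tag{11}
$$

In particular, the seed is not regular.

For small $\varepsilon>0$, let $x'=\cos\varepsilon\,\epsilon_1+\sin\varepsilon\,\epsilon_2$, and consider the gate

$$
E=\epsilon_1\otimes\psi(0),\qquad F=x'\otimes\psi(T_f).
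$$

Since $F^\dagger X_f^0E=\cos\varepsilon>0$, the optimal phase is zero and $d_0=2\sin(\varepsilon/2)>0$. If $\varepsilon$ is small enough, no eigenvalue is modified in (A), by Lemma 4(a), and the last goal is selected at once in (C). In both cases $G_1E=F$, so $\overline X(t)E=x'\otimes\psi(t)$.

The feedback (3) reads

$$
\widetilde u_k=2K\,\Re\big[(\overline XE)^\dagger S_kXE\big].
$$

By (11), it vanishes along $X=X^0$. Uniqueness of the closed loop solution gives $u^1=u^0$, and the same argument applies at every later step. $\square$
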